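\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\ot}{\otimes}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\T}{\mathsf T}
\newcommand{\id}{\mathrm{id}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}

\title{Quantum capacity amplification for private channels:\\ the exact exponent and a converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Wu and Wang gave a sufficient condition for a channel $\mc M$ to amplify the quantum capacity of the private channel $\mc N_{q,d}$, which has a one-qubit key and a $d$-dimensional shield. We determine the size of the gain for large $d$ when $\mc M$ has zero quantum capacity. Let $\alpha_*$ be the largest order at which all outputs of all tensor powers of $\mc M$ have nonnegative sandwiched R\'enyi conditional entropy. For $q$ bounded away from $0$ and $1$, the gain is $d^{\,1-\alpha_*+o(1)}$ if $\alpha_*<2$, and is $O(1/d)$ if $\alpha_*\ge2$. At $q=(d+1)/2d$ the gain is exactly zero for all large $d$ if $\alpha_*>2$, and for all $d\ge4$ if $\mc M$ is PPT. In particular, this private channel has capacity $1/d$ qubits for every $d\ge4$, a formula previously derived from the Spin Alignment Conjecture. For the same $q$ and all large $d$, a fixed erasure channel gives amplification if and only if its erasure probability lies in $[1/2,1)$.
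\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and Motivation}
A private state~\cite{HHHO} consists of a secret key and a shield that protects it. Smith and Yard~\cite{SY} found that sending the sender's part of the shield through a second channel can turn the key into entanglement, even if that channel has no quantum capacity.

Wu and Wang~\cite{WW} studied this mechanism for the channels $\mc N_{q,d}$ whose Choi states are private bits with Werner-state shields. Their main theorem~\cite[Theorem III.1]{WW} says that
\begin{equation}\label{eq:gain}
g_{q,d}(\mc M):=\mc Q(\mc N_{q,d}\ot\mc M)-\mc Q(\mc N_{q,d})-\mc Q(\mc M)
\end{equation}
is positive if a certain Holevo quantity of one use of $\mc M$ is large enough. Here $\mc Q$ is the quantum capacity. The condition is only sufficient, and it requires the input dimension of $\mc M$ to equal $d$.

A converse has to control codes of every block length. This is difficult even without assistance. For $\mc N_d:=\mc N_{(d+1)/2d,\,d}$, the one-shot coherent information is $1/d$ qubits, and the transposition bound~\cite{HW} is $\log_2(1+1/d)$. The equality of the capacity with $1/d$ was obtained in~\cite[Theorem IV.3]{WW} assuming the Spin Alignment Conjecture (SAC) of~\cite{platypus}. Since then a R\'enyi-2 version has been proved~\cite{ASW}, the majorization version has been refuted~\cite{SC}, and the entropy version has been proved for three sites~\cite{Mitra}. To our knowledge the general conjecture is open.

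Two other lines of work give related achievability results. Platypus channels are superadditive with several simple channels~\cite{generic}. A fixed qutrit channel superactivates every channel with zero quantum capacity and positive private capacity~\cite{ZW}. Neither result bounds the gain~\eqref{eq:gain} from above.

\subsection{Our Contributions}
\paragraph{The exponent of amplification}
For a channel with $\mc Q(\mc M)=0$, Definition~\ref{def:order} introduces a critical R\'enyi order $\alpha_*\in[1,\infty]$. It depends on $\mc M$ alone.
\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Let $\mc Q(\mc M)=0$, and keep $q$ bounded away from $0$ and $1$. As $d\to\infty$, the gain is $d^{\,1-\alpha_*+o(1)}$ if $\alpha_*<2$, and is $O(1/d)$ if $\alpha_*\ge2$.
\end{theorem}
So a single output of $\mc M$ with negative conditional collision entropy guarantees amplification for all large $d$. An example is the qubit depolarizing channel with $1/3\le p<1-1/\sqrt3$, which is anti-degradable.

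\paragraph{Exact additivity without spin alignment}
For $\mc N_d$ the gain vanishes on the other side of order two.
\begin{theorem}[Informal; see Theorem~\ref{thm:exact}]
The capacity of $\mc N_d\ot\mc M$ is $1/d$ qubits if $\mc M$ is PPT and $d\ge4$. The same holds if $\mc Q(\mc M)=0$, $\alpha_*>2$ and $d$ is large.
\end{theorem}
Taking $\mc M$ trivial makes~\cite[Theorem IV.3]{WW} unconditional for $d\ge4$. We do not prove SAC itself.

\paragraph{Assisting channels of positive capacity}
For large $d$, Theorem~\ref{thm:positive} bounds the capacity of $\mc N_d\ot\mc M$ for every $\mc M$. It follows that a fixed erasure channel amplifies $\mc N_d$ for large $d$ exactly when its erasure probability lies in $[1/2,1)$.

\medskip
All the converses come from one argument. We replace the uses of the private channel, one at a time, by a measurement of the key and a Haar-random measurement of the shield. Entanglement in the shield can increase the coherence of the key at the output. We show that measuring the shield then lowers the entropy of the remaining systems by enough to compensate. Replacing a channel use by a measurement goes back to Shor's additivity proof for entanglement-breaking channels~\cite{Shor}. Comparing a private state with its key-dephased version is an idea of Christandl and Ferrara~\cite{CF}. Our estimates rest on the integral representations of~\cite{Frenkel,HT,LHC}.

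\subsection{Organization of This Paper}
\begin{itemize}
\item \textbf{Section~\ref{sec:prelim}} gives the definitions and the entropic tools.
\item \textbf{Section~\ref{sec:amp}} proves the main theorem and treats erasure and depolarizing channels.
\item \textbf{Section~\ref{sec:exact}} proves the exact capacity formula.
\item \textbf{Section~\ref{sec:positive}} treats assisting channels of arbitrary capacity.
\end{itemize}

\section{Preliminary}\label{sec:prelim}
\textbf{Notation.}
\begin{itemize}
\item Quantum systems are finite dimensional. From now on entropies and capacities are in nats, so one qubit is $\ln2$. The binary entropy is $h$.
\item For positive operators, normalized or not, $S(\theta)=-\tr\theta\ln\theta$ and $D(\theta\|\sigma)=\tr\theta(\ln\theta-\ln\sigma)$. Negative powers are taken on the support.
\item Conditioning an entropy on a classical variable means averaging over the conditional states.
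\item $I_c$ and $I(R\rangle C)$ denote coherent information, and $\mc Q^{(1)}$ is its maximum over inputs. By the coding theorem, $\mc Q(\mc N)=\lim_n\frac1n\mc Q^{(1)}(\mc N^{\ot n})=\sup_n\frac1n\mc Q^{(1)}(\mc N^{\ot n})$.
\item $X^\T$ is the partial transpose on the system $A$.
\end{itemize}

\subsection{Private channels and the critical order}
The input is a key qubit $a$ and a shield $A\cong\mathbb C^d$, with $d\ge2$. The output $bB$ has the same dimensions. Let $\mc Z$ be conjugation by the Pauli operator $Z$ on the key. The channels of~\cite{WW} are
\begin{equation}
\mc N_{q,d}=q\,\id\ot\Lambda_++(1-q)\,\mc Z\ot\Lambda_-,\qquad
\Lambda_\pm(X)=\frac{\tr(X)\I\pm X^\T}{d\pm1}.
\end{equation}
At $q=(d+1)/2d$ we write $\mc N_d$ and $g_d$. In blocks with respect to the key,
\begin{equation}\label{eq:Nd}
\mc N_d\begin{pmatrix}X_{00}&X_{01}\\X_{10}&X_{11}\end{pmatrix}
=\frac1d\begin{pmatrix}\tr(X_{00})\I&X_{01}^\T\\X_{10}^\T&\tr(X_{11})\I\end{pmatrix}.
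\end{equation}
Discarding the output shield of $\mc N_{q,d}$ leaves a dephasing channel. With shield input $\proj0$, the channel $\mc N_d$ transmits the key perfectly with probability $1/d$ and otherwise dephases it, and the output shield records which case occurred. Hence
\begin{equation}\label{eq:easy}
\mc Q(\mc N_{q,d})\ge\ln2-h(q),\qquad \mc Q^{(1)}(\mc N_d)\ge\frac{\ln2}{d}.
\end{equation}

Let $\mc M$ be a channel with input $A'$. An \emph{output of $\mc M$} is a state $\rho^{AC}=(\id_A\ot\mc M^{\ot k})(\xi^{AA'^k})$, where the number $k$, the system $A$ and the state $\xi$ are arbitrary. We call $\mc M$ PPT if its Choi state has positive partial transpose. All its outputs are then PPT, and $\mc Q(\mc M)=0$.

With $\sigma=\I^A\ot\rho^C$, the sandwiched R\'enyi conditional entropy~\cite{MDSFT,WWY} is
\[
\widetilde H_\alpha(A|C)_\rho=\frac{\ln\widetilde Q_\alpha(\rho\|\sigma)}{1-\alpha},\qquad
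\widetilde Q_\alpha(\rho\|\sigma)=\tr\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].
\]
It is continuous and nonincreasing in $\alpha$, and at $\alpha=1$ it is the von Neumann conditional entropy. Thus $\mc Q(\mc M)=0$ exactly when all outputs have $\widetilde H_1\ge0$.

\begin{definition}\label{def:order}
The \emph{critical order} of a channel with $\mc Q(\mc M)=0$ is
\[
\alpha_*=\sup\{\alpha\ge1:\ \widetilde H_\alpha(A|C)_\rho\ge0\text{ for every output $\rho$ of }\mc M\}.
\]
\end{definition}
By continuity the supremum is attained when it is finite. In particular, $\alpha_*<2$ if and only if some output has $\widetilde H_2<0$. The trivial channel, with one-dimensional output, has $\alpha_*=\infty$.

\subsection{The likelihood-ratio measure}
Let $\sigma\ge0$, and let $X$ be Hermitian with $c_1\sigma\le X\le c_2\sigma$. The function $t\mapsto\tr(X-t\sigma)_+$ is convex. It equals $\tr X-t\tr\sigma$ for $t\le c_1$ and vanishes for $t\ge c_2$. Its second derivative is therefore a positive measure on $[c_1,c_2]$. We write $\av f_{X|\sigma}$ for the integral of $f$ against this measure, so that
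\[
\av{(x-t)_+}_{X|\sigma}=\tr(X-t\sigma)_+,\qquad \av1_{X|\sigma}=\tr\sigma,\qquad\av x_{X|\sigma}=\tr X.
\]
The measure is homogeneous of degree one in $(X,\sigma)$ and additive over direct sums. Replacing $X$ by $c\sigma+uX$ pushes it forward under $x\mapsto c+ux$.

We use two known results, both for $X\ge0$:
\begin{equation}\label{eq:cited}
D(X\|\sigma)=\av{x\ln x}_{X|\sigma},\qquad\qquad
\av{x^\alpha}_{X|\sigma}\le\widetilde Q_\alpha(X\|\sigma)\quad(\alpha>1).
\end{equation}
The first is Frenkel's formula~\cite{Frenkel}, in the form of~\cite[Eq.~(14)]{LHC}. The second is~\cite[Eq.~(15) and Proposition 4.5]{LHC}. Both extend from states to positive operators by scaling.

\begin{lemma}\label{lem:measure}
Let $\Omega_\tau=(\sigma+\tau)^{-1}$.
\begin{enumerate}
\item[(i)] For a channel $\Phi$ and a continuous convex function $f$ on $[c_1,c_2]$, we have $\av f_{X|\sigma}\ge\av f_{\Phi X|\Phi\sigma}$.
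\item[(ii)] We have
\[
\gamma_\sigma(X):=\av{x^2}_{X|\sigma}=\int_0^\infty\big\|\Omega_\tau^{1/2}X\Omega_\tau^{1/2}\big\|_2^2\,d\tau,\qquad
\av{x^3}_{X|\sigma}=2\int_0^\infty\tr\big[(X\Omega_\tau)^3\big]\,d\tau.
\]
\item[(iii)] For every $Y\ge0$, we have $\av{(x-1)_+^2}_{X|\sigma}\ge2\tr(X-\sigma)Y-\tr\sigma Y^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A channel preserves traces and does not increase $\tr(\cdot)_+$. The function $f$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(x-t)_+$.

(ii) For small $u$, \eqref{eq:cited} gives $D(\sigma+uX\|\sigma)=\av{(1+ux)\ln(1+ux)}_{X|\sigma}$. The second derivative of the left side is $\int_0^\infty\tr[(X(\sigma+uX+\tau)^{-1})^2]\,d\tau$. Compare the second and third derivatives at $u=0$.

(iii) Apply (i) to the measurement in an eigenbasis of $Y$. Then use $(x-1)_+^2\ge2(x-1)y-y^2$ for $y\ge0$.
\end{proof}

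By (ii), $\gamma_\sigma$ is a positive quadratic form, it decreases when $\sigma$ increases, and $\gamma_{c\sigma}=\gamma_\sigma/c$. If $\tr X=0$ and $\sigma+X\ge0$, then Taylor's formula and the inequality $(1+x)\ln(1+x)\le x+x^2$ give the standard relations
\begin{equation}\label{eq:taylor}
\int_0^1(1-u)\,\gamma_{\sigma+uX}(X)\,du=D(\sigma+X\|\sigma)\le\gamma_\sigma(X).
\end{equation}

Now let $\rho^{AJ}\ge0$ with $\dim A=d$, and put $\sigma=\I^A\ot\rho^J$. Then $0\le\rho\le d\sigma$. Also $-\sigma\le\rho^\T\le\sigma$, because $\Lambda_\pm$ are completely positive. We abbreviate
\[
\av f_\rho=\av f_{\rho|\sigma},\qquad\av f^\T_\rho=\av f_{\rho^\T|\sigma},\qquad
\kappa(\rho)=\av{x^2}_\rho=\av{x^2}^\T_\rho.
\]
The two second moments agree by Lemma~\ref{lem:measure}(ii), since $\Omega_\tau$ acts trivially on $A$. The two measures live on $[0,d]$ and $[-1,1]$ respectively. If $\rho$ is PPT, then $\rho\le\sigma$, so both live on $[0,1]$ and $\kappa(\rho)\le\tr\rho$.

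\subsection{Measuring the shield}
Fix a channel $\Phi:J\to J'$ and let $F(\theta)=S(\Phi\theta)-S(\theta)$. This function is homogeneous of degree one. Let $\theta_z$ be a random positive operator with mean $\theta$ and with $\theta_z\le c\,\theta$. If $f\in C^2[0,c]$ satisfies $f''(w)\le1/w$, then $w\ln w-f(w)$ is convex. By~\eqref{eq:cited} and Lemma~\ref{lem:measure}(i),
\begin{equation}\label{eq:jensen}
\E F(\theta_z)-F(\theta)=\E\big[D(\theta_z\|\theta)-D(\Phi\theta_z\|\Phi\theta)\big]
\ge\E\big[\av f_{\theta_z|\theta}-\av f_{\Phi\theta_z|\Phi\theta}\big].
\end{equation}
Taking $f=0$ shows that $F$ is convex.

Let $\rho^{AJ}$ be a state with $\dim A=d$. We call $\rho'=(\id_A\ot\Phi)(\rho)$ a \emph{processing} of $\rho$. The \emph{Haar measurement} of $A$ has effects $d\proj v$, where $v$ is uniform on the unit sphere. Its outcome is denoted $V$. Put $\rho_v=d\langle v|\rho|v\rangle$, an operator on $J$, and define
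\begin{equation}\label{eq:delta}
\delta(\rho,\rho'):=I(V;J)-I(V;J')=\E F(\rho_v)-F(\rho^J)\ge0.
\end{equation}

\begin{lemma}\label{lem:haar}
For a state $\rho^{AJ}$ with $\dim A=d$,
\[
\E\av{w^2}_{\rho_v|\rho^J}=\frac{d\,(1+\kappa(\rho))}{d+1},\qquad
\E\av{w^3}_{\rho_v|\rho^J}=\frac{d^2\big(1+3\kappa(\rho)+\av{x^3}_\rho+\av{x^3}^\T_\rho\big)}{(d+1)(d+2)}.
\]
\end{lemma}
\begin{proof}
The operator $\E\proj v^{\ot m}$ is the sum of all permutation operators divided by $d(d+1)\cdots(d+m-1)$. Insert this into Lemma~\ref{lem:measure}(ii). For $m=2$, the identity contributes $1$ and the swap contributes $\kappa(\rho)$.

For $m=3$, the identity contributes $1$, and the two cycles contribute $\av{x^3}_\rho$ and $\av{x^3}^\T_\rho$. Each transposition contributes $2\int_0^\infty\tr(\sigma\Omega_\tau\rho\,\Omega_\tau\rho\,\Omega_\tau)\,d\tau$. This equals $\kappa(\rho)$, as one sees by comparing the coefficients of $u^2$ in $\av{(1+ux)^3}_\rho=2\int_0^\infty\tr[((\sigma+u\rho)\Omega_\tau)^3]\,d\tau$.
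\end{proof}

\section{The exponent of capacity amplification for private channels}\label{sec:amp}
This section answers the following question.
\begin{center}
\fbox{Given a channel $\mc M$ with $\mc Q(\mc M)=0$, how large is $g_{q,d}(\mc M)$ when the shield is large?}
\end{center}
Throughout the section we fix $q_0\in(0,1/2]$ and assume $q_0\le q\le1-q_0$. The parameter $q$ may depend on $d$, so $q_0=1/4$ covers $\mc N_d$.

\begin{theorem}\label{thm:main}
Let $\mc Q(\mc M)=0$, and let $\alpha_*$ be the critical order of $\mc M$.
\begin{enumerate}
\item[(a)] If $\alpha_*<2$, then $g_{q,d}(\mc M)>0$ for all large $d$, and
\[
\lim_{d\to\infty}\frac{\ln g_{q,d}(\mc M)}{\ln d}=1-\alpha_*.
\]
\item[(b)] If $\alpha_*\ge2$, then $0\le g_{q,d}(\mc M)=O(1/d)$, with a constant depending only on $q_0$.
\end{enumerate}
In particular, $d\cdot g_{q,d}(\mc M)$ is unbounded if and only if some output of $\mc M$ has $\widetilde H_2(A|C)<0$.
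\end{theorem}

\subsection{Lower bound for the joint channel}
We let one shield use many copies of the assisting channel. For $k=1$ and a maximally entangled $\xi$, the first inequality below gives the criterion of~\cite[Theorem III.1]{WW}, and it is proved by the same computation.

\begin{prop}\label{prop:lower}
Let $\mc M$ be any channel, let $\xi^{AA'^k}$ be pure with $\dim A=d$, and let $\rho=(\id\ot\mc M^{\ot k})(\xi)$. Let $\chi$ be the Holevo information of the states $\omega_\pm=(\Lambda_\pm\ot\id)(\rho)$ with probabilities $q$ and $1-q$. Then
\[
g_{q,d}(\mc M)\ge\frac{\ln2-h(q)+\chi-\mc Q(\mc N_{q,d})}{k}-\mc Q(\mc M),\qquad
\chi\ge\frac{q(1-q)}{d+1}\Big(\kappa(\rho)-\frac1d\Big).
\]
\end{prop}
\begin{proof}
Feed half of a Bell state into the key, and feed $\xi$ into the shield and $\mc M^{\ot k}$. The result is $q\,\psi_+\ot\omega_++(1-q)\,\psi_-\ot\omega_-$, where $\psi_\pm$ are orthogonal Bell states. Its coherent information is $\ln2-h(q)+\chi$. Using $k-1$ further copies of $\mc N_{q,d}$ separately gives
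\[
k\,\mc Q(\mc N_{q,d}\ot\mc M)\ge\ln2-h(q)+\chi+(k-1)\mc Q(\mc N_{q,d}),
\]
which is the first inequality.

With $\sigma=\I\ot\rho^C$, we have $\omega_\pm=(\sigma\pm\rho^\T)/(d\pm1)$. So every convex combination of $\omega_+$ and $\omega_-$ is at most $2\sigma/(d-1)$. Apply~\eqref{eq:taylor} to the two relative entropies that make up $\chi$. This gives
\[
\chi\ge\tfrac14q(1-q)(d-1)\,\gamma_\sigma(\omega_+-\omega_-).
\]
Since $\omega_+-\omega_-=2(d\rho^\T-\sigma)/(d^2-1)$, the last factor is $4d^2(\kappa(\rho)-1/d)/(d^2-1)^2$. The second inequality follows.
\end{proof}

The reference system of a good output can be much larger than the shield. We shrink it by a random linear map, in the spirit of the random projections used for state merging~\cite{HOW}. Let $G_r$ be an $r\times\dim A$ matrix of independent centered complex Gaussians of variance $1/r$. Put $\rho_{[r]}=G_r\rho\,G_r^\dagger$, and note that $\E\rho_{[r]}^J=\rho^J$.

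\begin{lemma}\label{lem:compress}
Let $\rho^{AJ}$ be a state, let $\sigma=\I\ot\rho^J$, and let $r\ge16$. Suppose that a projector $\Pi$ satisfies $\pi:=\tr\rho\Pi\ge r\tr\sigma\Pi$. Then
\[
\E\av{(x-1)_+^2}_{\rho_{[r]}}\ge\frac{r\pi}{32}.
\]
\end{lemma}
\begin{proof}
Let $\Pi_0$ be the spectral projector of $\Pi^J=\tr_A\Pi$ for the interval $[0,1]$, and set $P=\Pi_0\Pi\,\Pi_0$. Then $0\le P\le\I$ and $P^J\le\I$. Put $p=\tr\rho P$ and $s=\tr\sigma P$. Since $\tr\rho^J(\I-\Pi_0)\le\tr\rho^J\Pi^J\le\pi/r$, the triangle inequality gives
\[
\sqrt p=\|\Pi\,\Pi_0\rho^{1/2}\|_2\ge\sqrt\pi-\sqrt{\pi/r}.
\]
Hence $p\ge\pi/2$. As $P^J\le\Pi^J$, we also have $s\le\pi/r\le2p/r$.

Let $Y=G_rPG_r^\dagger$ and $\sigma_{[r]}=\I_r\ot\rho_{[r]}^J$. By Wick's formula, $\E(G_r^\dagger G_r)^{\ot m}$ is the sum of the permutation operators, where a permutation with $c$ cycles has weight $r^{c-m}$. The cases $m=2$ and $m=3$ give
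\begin{align*}
\E\tr(\rho_{[r]}-\sigma_{[r]})Y&=(p+s/r)-(s+p/r)\ge p/2,\\
\E\tr\sigma_{[r]}Y^2&=\tr\sigma P^2+\frac{\tr\rho^J(P^J)^2+\tr\rho P^2+\tr\rho^\T(P^\T)^2}{r}+\frac{\tr\rho\,(PP^J+P^JP)}{r^2}.
\end{align*}
The first three traces on the last line are at most $s$, $s$ and $p$. The fourth is at most $\tr\sigma(P^\T)^2=\tr\sigma P^2\le s$. The fifth is at most $2\sqrt{ps}\le2p$ by Cauchy--Schwarz. Therefore $\E\tr\sigma_{[r]}Y^2\le4p/r$.

Now apply Lemma~\ref{lem:measure}(iii) to the operator $(r/8)Y$. The expectation in the statement is at least $rp/8-rp/16\ge r\pi/32$.
\end{proof}

\begin{prop}\label{prop:state}
Let $\mc Q(\mc M)=0$ and $\alpha_*<\alpha<2$. There is $c>0$ with the following property. For every $d\ge16$, some output $\rho$ with a pure input, $\dim A=d$ and $k=O(\ln d)$ has $\kappa(\rho)\ge c\,d^{\,2-\alpha}$.
\end{prop}
\begin{proof}
Choose an output $\rho_0^{A_0C_0}$ with $\widetilde Q_\alpha(\rho_0\|\sigma_0)>1$, where $\sigma_0=\I\ot\rho_0^{C_0}$. For $\alpha>1$, projective measurements on tensor powers asymptotically attain the sandwiched divergence~\cite{MO}. So there is $\epsilon>0$ such that, for all large $m$, some projective measurement $\{E_i\}$ satisfies
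\[
\sum_ip_ix_i^{\alpha-1}\ge e^{m\epsilon},\qquad p_i=\tr\rho_0^{\ot m}E_i,\qquad x_i=\frac{p_i}{\tr\sigma_0^{\ot m}E_i}\le(\dim A_0)^m.
\]
Outcomes with $p_i=0$ are omitted. If $\sum_{x_i\ge t}p_i<t^{1-\alpha}$ held for all $t>1$, the left side would be at most $1+(\alpha-1)m\ln\dim A_0$. This is impossible for large $m$. We can therefore fix $m$ and $t>1$ such that $\Pi=\sum_{x_i\ge t}E_i$ satisfies
\[
\tr\rho_0^{\ot m}\Pi\ge t^{1-\alpha},\qquad \tr\rho_0^{\ot m}\Pi\ge t\tr\sigma_0^{\ot m}\Pi.
\]

Let $\ell=\lceil\ln d/\ln t\rceil$. Apply Lemma~\ref{lem:compress} to $\rho=\rho_0^{\ot m\ell}$ and $\Pi^{\ot\ell}$, with $r=d$. It gives $\E\kappa(\rho_{[d]})\ge d\,(td)^{1-\alpha}/32$. Since $\kappa$ is homogeneous and $\E\tr\rho_{[d]}=1$, some normalized $\rho_{[d]}$ satisfies the same bound. This state is an output of $\mc M$ with $k=O(\ln d)$, because $G_d$ acts only on the reference. Finally, $\kappa$ is convex by Lemma~\ref{lem:measure}(i), so the input may be taken pure.
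\end{proof}

\subsection{Upper bound for the joint channel}
We begin with one use of the private channel. Let $\rho^{aAJ}$ be a state. Suppose that measuring the key gives $x\in\{0,1\}$ with probability $p_x$ and leaves the state $\rho_x^{AJ}$. Put
\[
\omega=(\mc N_{q,d}\ot\id_J)(\rho),\qquad
\omega_0=\sum_xp_x\proj x\ot\frac{\I}{d}\ot\rho_x^J,\qquad
\bar\kappa=\sum_xp_x\kappa(\rho_x).
\]

\begin{lemma}\label{lem:oneuse}
We have $S(\omega_0)-S(\omega)\le u_0+u_1\bar\kappa/d$ with $(u_0,u_1)=(\ln2-h(q),\,4/q_0)$. For $\mc N_d$, the inequality also holds with $(u_0,u_1)=(0,\ln2)$.
\end{lemma}
\begin{proof}
Since $\tr\omega\ln\omega_0=\tr\omega_0\ln\omega_0$, the left side is $D(\omega\|\omega_0)$. Let $\hat\sigma=d\,\omega_0$. Write $\rho=\rho_{\rm diag}+\rho_{\rm off}$ for the splitting into diagonal and off-diagonal key blocks. The operator $M=(\hat\sigma+\tau)^{-1/2}\rho\,(\hat\sigma+\tau)^{-1/2}$ is positive, so
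\[
\|M_{\rm diag}\|_2^2-\|M_{\rm off}\|_2^2=\tr MZMZ\ge0.
\]
Integrating over $\tau$ gives
\begin{equation}\label{eq:off}
\gamma_{\hat\sigma}(\rho_{\rm off})\le\gamma_{\hat\sigma}(\rho_{\rm diag})=\bar\kappa,\qquad\gamma_{\hat\sigma}(\rho)\le2\bar\kappa.
\end{equation}
The form $\gamma_{\hat\sigma}$ is invariant under $\T$ and under conjugation by $Z$.

For $\mc N_d$, equation~\eqref{eq:Nd} gives $X:=\omega-\omega_0=\rho_{\rm off}^\T/d$. As $ZXZ=-X$, the measure of $X|\omega_0$ is symmetric and lives on $[-1,1]$. The even part of $(1+x)\ln(1+x)$ is $\sum_{j\ge1}x^{2j}/(2j(2j-1))$, which is at most $x^2\ln2$ there. Hence
\[
D(\omega\|\omega_0)\le\gamma_{\omega_0}(X)\ln2\le\frac{\ln2}{d}\,\bar\kappa.
\]

For general $q$, let $\bar\omega=(\I^B/d)\ot\tr_B\omega$. Then $D(\omega\|\omega_0)=D(\omega\|\bar\omega)+D(\bar\omega\|\omega_0)$. The states $\bar\omega$ and $\omega_0$ are mixtures of $(\I/d)\ot\rho^{aJ}$ and its $Z$-conjugate, with weights $(q,1-q)$ and $(\frac12,\frac12)$ respectively. Therefore $D(\bar\omega\|\omega_0)\le\ln2-h(q)$ by data processing, and $\bar\omega\ge2q_0\hat\sigma/d$. With $\rho_\circ=\rho-(\I/d)\ot\rho^{aJ}$, we have
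\[
\omega-\bar\omega=\frac q{d+1}\,\rho_\circ^\T-\frac{1-q}{d-1}\,Z\rho_\circ^\T Z.
\]
The map $\rho\mapsto\rho_\circ$ is an orthogonal projection for $\gamma_{\hat\sigma}$. So~\eqref{eq:taylor} and~\eqref{eq:off} give
\[
D(\omega\|\bar\omega)\le\frac{d}{2q_0}\cdot\frac{2\bar\kappa}{(d-1)^2}\le\frac{4\bar\kappa}{q_0d}.\qedhere
\]
\end{proof}

Now take any input to $\mc N_{q,d}^{\ot n}\ot\mc M^{\ot k}$, purified by a reference $R$, and let $I_c$ be its coherent information. We use the following notation.
\begin{itemize}
\item $C$ is the output of $\mc M^{\ot k}$, and $O_i=b_iB_i$ is the output of the $i$th private channel.
\item If the $i$th input is measured instead of transmitted, then $X_i$ is the value of its key and $V_i$ is the Haar outcome of its shield. Put $Y_i=(X_i,V_i)$ and $Y=(Y_1,\dots,Y_n)$.
\item $J_m=RO_{<m}C$ and $J'_m=X_{<m}C$.
\item $\rho_m$ and $\rho_m'$ are the states of $A_mJ_m$ and $A_mJ'_m$, conditioned on $(X_m,Y_{>m})$.
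\end{itemize}
The private channel preserves the value of the key. Hence $\rho'_m$ is a processing of $\rho_m$: measure $b_{<m}$ and discard $RB_{<m}$. Moreover, $\rho'_m$ is a weighted direct sum, over the values of $X_{<m}$, of outputs of $\mc M$. If $\mc Q(\mc M)=0$, then~\eqref{eq:cited} gives
\begin{equation}\label{eq:hyp}
\av{x^\alpha}_{\rho'_m}\le1\qquad\text{for every finite }\alpha\in[1,\alpha_*].
\end{equation}

\begin{prop}\label{prop:chain}
For every channel $\mc M$, and with $(u_0,u_1)$ as in Lemma~\ref{lem:oneuse},
\[
I_c\le I(R\rangle C\,|\,Y)+nu_0+\sum_{m=1}^n\E\Big[\frac{u_1}d\,\kappa(\rho_m)-\delta(\rho_m,\rho'_m)\Big].
\]
The first term on the right is at most $k\,\mc Q(\mc M)$.
\end{prop}
\begin{proof}
For $0\le m\le n$ put
\[
\Xi_m=S(X_{\le m}C\,|\,Y_{>m})+m\ln d-S(RO_{\le m}C\,|\,Y_{>m}).
\]
By subadditivity and dephasing of the output keys, $S(O_{\le n}C)\le S(X_{\le n}C)+n\ln d$. So $I_c\le\Xi_n$. At the other end, $\Xi_0=I(R\rangle C|Y)$ is an average of coherent informations of $\mc M^{\ot k}$.

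Fix $m$ and condition on a value of $Y_{>m}$. Define $\omega$ and $\omega_0$ from the state of $a_mA_mJ_m$. Then $S(\omega_0)=S(X_m)+\ln d+S(J_m|X_m)$. The conditional values of $\Xi_m$ and $\Xi_{m-1}$ are therefore
\begin{align*}
&S(J'_m|X_m)-S(J_m|X_m)+(m-1)\ln d+S(\omega_0)-S(\omega),\\
&S(J'_m|X_mV_m)-S(J_m|X_mV_m)+(m-1)\ln d.
\end{align*}
Their difference is $S(\omega_0)-S(\omega)-[I(V_m;J_m|X_m)-I(V_m;J'_m|X_m)]$. Apply Lemma~\ref{lem:oneuse} and~\eqref{eq:delta}, average over $Y_{>m}$, and sum over $m$.
\end{proof}

The quantity $\kappa(\rho_m)$ can be as large as $d$, and we have no control over it. The term $\delta$ lets us replace it by $\kappa(\rho'_m)$, which~\eqref{eq:hyp} controls.

\begin{lemma}\label{lem:rough}
For every $L>0$ there are $K$ and $d_1$ with the following property. For every state $\rho^{AJ}$ with $\dim A=d\ge d_1$ and every processing $\rho'$,
\[
\frac Ld\,\kappa(\rho)-\delta(\rho,\rho')\le\frac Kd\big(\kappa(\rho')+1\big).
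\]
\end{lemma}
\begin{proof}
For $\mu>0$ and $d\ge1/\mu$, define
\[
f(w)=(w-1)^2\int_0^1\frac{(1-u)\,du}{1+u(w-1)+\mu d},\qquad
\ell(\mu)=\int_0^1\frac{(1-u)\,du}{u+2\mu}.
\]
By Taylor's formula $f''(w)=1/(w+\mu d)\le1/w$. On $[0,d]$ we have
\[
\frac{\ell(\mu)}d(w-1)^2\le f(w)\le\frac{(w-1)^2}{2\mu d}.
\]
By Lemma~\ref{lem:haar}, $\E\av{(w-1)^2}_{\rho_v|\rho^J}=(d\kappa(\rho)-1)/(d+1)$. This lies between $\kappa(\rho)/2-1$ and $\kappa(\rho)$, and likewise for $\rho'$. So~\eqref{eq:jensen} gives
\[
d\,\delta(\rho,\rho')\ge\ell(\mu)\Big(\frac{\kappa(\rho)}2-1\Big)-\frac{\kappa(\rho')}{2\mu}.
\]
Since $\ell(\mu)\to\infty$ as $\mu\to0$, we can choose $\mu$ with $\ell(\mu)\ge2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta=\min\{\alpha_*,2\}$. On $[0,d]$ we have $x^2\le d^{\,2-\beta}x^\beta$, so~\eqref{eq:hyp} gives $\kappa(\rho'_m)\le d^{\,2-\beta}$. Apply Proposition~\ref{prop:chain} with $k=n$ and Lemma~\ref{lem:rough} with $L=4/q_0$. For $d\ge d_1$ we obtain
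\begin{equation}\label{eq:upper}
\mc Q(\mc N_{q,d}\ot\mc M)\le\ln2-h(q)+2Kd^{\,1-\beta}.
\end{equation}
With~\eqref{eq:easy}, this gives $g_{q,d}(\mc M)\le2Kd^{\,1-\beta}$. The gain is always nonnegative, so (b) and the upper bound in (a) follow.

For the trivial assisting channel, \eqref{eq:upper} reads $\mc Q(\mc N_{q,d})\le\ln2-h(q)+2K/d$. Let $\alpha_*<\alpha<2$, and insert the state of Proposition~\ref{prop:state} into Proposition~\ref{prop:lower}. For some $c'>0$ and all large $d$,
\[
g_{q,d}(\mc M)\ge\frac1k\Big[\frac{q(1-q)}{d+1}\big(c\,d^{\,2-\alpha}-1\big)-\frac{2K}d\Big]\ge c'\,\frac{d^{\,1-\alpha}}{\ln d}.
\]
Letting $\alpha$ decrease to $\alpha_*$ proves (a).
\end{proof}

\subsection{Examples}
In both examples the input dimension $d'\ge2$ of the assisting channel is fixed, and only the shield grows.

\subsubsection*{Erasure channels}
The channel $\mc E_{\lambda,d'}$ erases its input with probability $\lambda$. Its capacity is $(1-2\lambda)_+\ln d'$~\cite{BDS}.
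\begin{corollary}\label{cor:erasure}
If $1/2\le\lambda<1$, then $\mc E_{\lambda,d'}$ has critical order $1$. Hence $g_{q,d}(\mc E_{\lambda,d'})=d^{\,o(1)}$, and the gain is positive for all large $d$.
\end{corollary}
\begin{proof}
As in log-singularity arguments~\cite{Siddhu}, we use a weakly entangled input $\sqrt{1-\epsilon}\,|00\rangle+\sqrt\epsilon\,|11\rangle$. For $\alpha>1$ its output has
\[
\widetilde Q_\alpha=(1-\lambda)\big((1-\epsilon)^{1/\alpha}+\epsilon^{1/\alpha}\big)^\alpha+\lambda\big((1-\epsilon)^\alpha+\epsilon^\alpha\big)
=1+\alpha(1-\lambda)\epsilon^{1/\alpha}+o(\epsilon^{1/\alpha}).
\]
This exceeds $1$ for small $\epsilon>0$.
\end{proof}

\subsubsection*{Depolarizing channels}
The channel $\mc D_{p,d'}(X)=(1-p)X+p\tr(X)\I/d'$ is anti-degradable, and so has zero capacity, for $d'/(2d'+2)\le p\le1$.
\begin{corollary}
If $\frac{d'}{2(d'+1)}\le p<1-\frac1{\sqrt{d'+1}}$, then $d\cdot g_{q,d}(\mc D_{p,d'})\to\infty$ as $d\to\infty$.
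\end{corollary}
\begin{proof}
The Choi state has $\widetilde Q_2=\big(1+(d'^2-1)(1-p)^2\big)/d'$. This exceeds $1$ when $(1-p)^2>1/(d'+1)$, so $\alpha_*<2$.
\end{proof}
This range of $p$ is nonempty for every $d'\ge2$. For comparison, the criterion of~\cite[Corollary III.6]{WW}, which has $d=d'$, detects amplification in the anti-degradable region from $d'=5$ on.

\section{Single-letter quantum capacity without spin alignment}\label{sec:exact}
We now specialize to $\mc N_d$ and make the converse exact.

\begin{theorem}\label{thm:exact}
Assume one of the following.
\begin{enumerate}
\item[(a)] $\mc M$ is PPT and $d\ge4$.
\item[(b)] $\mc Q(\mc M)=0$ and $d\ge d_0(\alpha):=\max\{27,(2\alpha-2)^{2/(\alpha-2)}\}$ for some finite $\alpha$ with $2<\alpha\le\alpha_*$.
\end{enumerate}
Then for all $n,k\ge1$,
\[
\mc Q^{(1)}(\mc N_d^{\ot n}\ot\mc M^{\ot k})=\frac{n\ln2}d.
\]
In particular, $\mc Q(\mc N_d\ot\mc M)=\mc Q(\mc N_d)=(\ln2)/d$ and $g_d(\mc M)=0$.
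\end{theorem}

The proof replaces Lemma~\ref{lem:rough} by an estimate with no additive loss, obtained from third moments. For a state $\rho^{AJ}$ with $\dim A=d$ and a processing $\rho'$, write $\delta=\delta(\rho,\rho')$ and
\[
\Delta_2=\kappa(\rho)-\kappa(\rho')\ge0,\qquad
\Delta_3=\av{x^3}_\rho-\av{x^3}_{\rho'},\qquad
\Delta_3^\T=\av{x^3}^\T_\rho-\av{x^3}^\T_{\rho'}.
\]
The function $f(w)=cw^2-c^2w^3/6$ has $f''(w)=2c-c^2w\le1/w$. Take $c=L/d$ in~\eqref{eq:jensen} and use Lemma~\ref{lem:haar}. For every $L>0$ this gives
\begin{equation}\label{eq:cubic}
(d+1)\,\delta\ge L\Delta_2-\frac{L^2}{6(d+2)}\big(3\Delta_2+\Delta_3+\Delta_3^\T\big).
\end{equation}

We bound the cubic terms by Lemma~\ref{lem:measure}(i). The function $3x^2-x^3$ is convex on $[-1,1]$, so
\begin{equation}\label{eq:cubicT}
\Delta_3^\T\le3\Delta_2.
\end{equation}
For $1\le t\le d$, let $\varphi(x)=x^3+(d-x)(x-t)_+^2$. This function is continuously differentiable. Its second derivative is $6x$ for $x<t$ and $2(d+2t)$ for $x>t$. Hence $(d+2t)x^2-\varphi(x)$ is convex on $[0,d]$. On this interval we also have $x^3\le\varphi(x)\le x^3+d\,(x-t)_+^2$. Therefore
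\begin{equation}\label{eq:cubicA}
\Delta_3\le(d+2t)\Delta_2+d\,\av{(x-t)_+^2}_{\rho'}.
\end{equation}

\begin{lemma}\label{lem:exact}
Suppose that $\rho'$ is PPT and $d\ge4$. Alternatively, suppose that $\av{x^\alpha}_{\rho'}\le1$ for some $\alpha>2$ with $d\ge d_0(\alpha)$. Then
\[
\delta(\rho,\rho')\ge\frac{\ln2}d\big(\kappa(\rho)-1\big).
\]
\end{lemma}
\begin{proof}
Since $\delta\ge0$, we may assume $\kappa(\rho)\ge1$. Put $s=1-\kappa(\rho')$, so that $\kappa(\rho)-1=\Delta_2-s$.

\emph{The PPT case.} Here $s\ge0$, and both measures of $\rho'$ live on $[0,1]$. With $t=1$, \eqref{eq:cubicA} gives $\Delta_3\le(d+2)\Delta_2$. We have $x^3\le x^2$ on $[-1,1]$ and $x^3\ge2x^2-x$ on $[0,1]$. Hence
\[
\Delta_3^\T\le\kappa(\rho)-\big(2\kappa(\rho')-1\big)=\Delta_2+s.
\]
The bracket in~\eqref{eq:cubic} is thus at most $(d+6)\Delta_2+s$. Choosing $L=3(d+2)/(d+6)$ gives
\[
\delta\ge\frac{L}{2(d+1)}\Big(\Delta_2-\frac s{d+6}\Big)
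\ge\Big(\frac32\cdot\frac d{d+1}\cdot\frac{d+2}{d+6}\Big)\frac{\kappa(\rho)-1}d.
\]
The factor in the last parentheses increases with $d$. At $d=4$ it equals $0.72$, which exceeds $\ln2$.

\emph{The case $\alpha>2$.} By Bernoulli's inequality, $\zeta(x)=x^\alpha-(\alpha-1)x^2+(\alpha-2)x$ is nonnegative for $x\ge0$. The hypothesis gives $\av\zeta_{\rho'}\le(\alpha-1)s$, and in particular $s\ge0$.

Take $t=\sqrt d$. Then $t^{\alpha-2}\ge2(\alpha-1)$, so $\zeta(x)\ge(\alpha-1)x^2$ for $x\ge t$. It follows that $\av{(x-t)_+^2}_{\rho'}\le s$. By~\eqref{eq:cubicT} and~\eqref{eq:cubicA}, the bracket in~\eqref{eq:cubic} is at most
\[
(d+2\sqrt d+6)\Delta_2+d\,s\le\tfrac32(d+2)(\Delta_2+s),
\]
where we used $d\ge27$. Choosing $L=2$ gives $(d+1)\delta\ge\Delta_2-s$. This suffices, because $1/(d+1)\ge(\ln2)/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In case (a) every $\rho'_m$ is PPT. In case (b) every $\rho'_m$ satisfies~\eqref{eq:hyp}. Apply Proposition~\ref{prop:chain} with $(u_0,u_1)=(0,\ln2)$. By Lemma~\ref{lem:exact}, each summand is at most $(\ln2)/d$. Since $\mc Q(\mc M)=0$, we get $I_c\le n(\ln2)/d$. Product inputs attain this value by~\eqref{eq:easy}. The formula for $\mc Q(\mc N_d)$ is case (a) with $\mc M$ trivial.
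\end{proof}

Case (a) includes the PPT channels of positive private capacity~\cite{HPHH}. These channels superactivate an erasure channel~\cite{SY}, but they add nothing to the capacity of $\mc N_d$ for $d\ge4$.

The theorem also shows, without SAC, that $\mc N_{n^2}^{\ot n}$ has quantum capacity exactly $1/n$ qubits for $n\ge2$. Its private capacity is $n$ bits by~\cite[Proposition IV.4]{WW}. Only the exact value is new here, since convergence to zero already follows from the transposition bound.

\section{Assisting channels of positive capacity}\label{sec:positive}
When $\mc Q(\mc M)>0$, carrying the shield competes with the direct use of $\mc M$. The next theorem shows that, for large $d$, the benefit is at most a small fraction of the classical information that $\mc M$ carries.

\begin{theorem}\label{thm:positive}
There are numbers $\eta_d=O(1/\sqrt{\ln d})$ such that the following holds for all large $d$. For every channel $\mc M$ and all $n,k\ge1$,
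\[
\mc Q^{(1)}(\mc N_d^{\ot n}\ot\mc M^{\ot k})\le\frac{n\ln2}d+\sup\big[\E\,I_c(\xi_Y,\mc M^{\ot k})+\eta_d\,I(Y;C)\big].
\]
The supremum is over ensembles of input states $\xi_Y$ of $\mc M^{\ot k}$, and $C$ is the output.
\end{theorem}

We need the PPT case of Lemma~\ref{lem:exact} with a constant that improves as $d$ grows. To get it, we split the Haar measurement into successive halvings of the dimension.

\begin{lemma}\label{lem:scales}
There are numbers $\eta_d=O(1/\sqrt{\ln d})$ such that, for all large $d$, every state $\rho^{AJ}$ with $\dim A=d$ and every PPT processing $\rho'$ satisfy
\[
\frac{\ln2}d\big(\kappa(\rho)-1\big)\le\eta_d\,\delta(\rho,\rho').
\]
\end{lemma}
\begin{proof}
The function $x^2-(x-1)_+^2$ is convex, and the measure of $\rho'$ lives on $[0,1]$. Hence
\begin{equation}\label{eq:tail2}
\kappa(\rho)-\kappa(\rho')\ge\av{(x-1)_+^2}_\rho.
\end{equation}
The same holds for the pair $\rho_{[r]},\rho'_{[r]}$, because $\rho'_{[r]}$ is PPT. Put
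\[
t=\sqrt d,\qquad T=\tr(\rho-t\sigma)_+,\qquad N=\lfloor\log_2t\rfloor-3.
\]

\emph{Step 1: $\delta\ge NT/128$.} Let $e_r=\E F(\rho_{[r]}^J)$. Homogeneity of $F$ gives $e_1=\E F(\rho_v)$, and convexity gives $e_r\ge F(\rho^J)$. So $\delta\ge e_1-e_r$ for every $r$.

For even $r$, let $\Theta$ be a uniformly random projector of rank $r/2$ on $\mathbb C^r$, independent of $G_r$. Then $2G_r^\dagger\Theta G_r$ has the same law as $G_{r/2}^\dagger G_{r/2}$. Given $G_r$, the operator $\theta_\Theta=2\tr_{\mathbb C^r}(\Theta\rho_{[r]})$ has mean $\rho_{[r]}^J$ and is at most $2\rho_{[r]}^J$. Thus~\eqref{eq:jensen} applies with $f(w)=(w-1)^2/4$. Since $\E(2\Theta-\I)^{\ot2}=(r\,\mathrm{Swap}-\I)/(r^2-1)$, we have
\[
\E_\Theta\av{(w-1)^2}_{\theta_\Theta|\rho^J_{[r]}}=\frac{r\,\kappa(\rho_{[r]})-\tr\rho_{[r]}}{r^2-1}.
\]
Subtract the same identity for $\rho'$ and use~\eqref{eq:tail2}. This gives
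\[
e_{r/2}-e_r\ge\frac{\E[\kappa(\rho_{[r]})-\kappa(\rho'_{[r]})]}{4r}\ge\frac{\E\av{(x-1)_+^2}_{\rho_{[r]}}}{4r}\ge0.
\]

Let $\Pi$ project onto the positive part of $\rho-t\sigma$. Then $\tr\rho\Pi\ge T$ and $\tr\rho\Pi\ge t\tr\sigma\Pi$. By Lemma~\ref{lem:compress}, $e_{r/2}-e_r\ge T/128$ for each of the $N$ powers of two $r\in[16,t]$. Summing over all powers of two in $[2,t]$ proves Step 1.

\emph{Step 2.} The function $x^3-(x-1)_+^3$ has second derivative at most $6$. Hence $\Delta_3\le3\Delta_2+\av{(x-1)_+^3}_\rho$. Treating $x\le2t$ and $x>2t$ separately, we find that on $[0,d]$
\[
(x-1)_+^3\le2t\,(x-1)_+^2+2d^2(x-t)_+.
\]
By~\eqref{eq:cubicT}, \eqref{eq:tail2} and Step 1, the bracket in~\eqref{eq:cubic} is at most $(9+2\sqrt d)\Delta_2+256\,d^2\delta/N$. Choosing $L=\sqrt N$ gives, for large $d$,
\[
44(d+1)\,\delta\ge\Big(\sqrt N-\frac{N(9+2\sqrt d)}{6(d+2)}\Big)\Delta_2\ge\frac{\sqrt N}2\,\Delta_2.
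\]
Since $\kappa(\rho)-1\le\Delta_2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Take $d$ so large that $\eta_d\le1$. In the setting of Proposition~\ref{prop:chain}, let $\rho''_m=\tr_C\rho'_m$. This is a processing of $\rho_m$. It is PPT, because its second system $X_{<m}$ is classical. By the chain rule,
\[
\E\,\delta(\rho_m,\rho''_m)=\E\,\delta(\rho_m,\rho'_m)+I(V_m;C\,|\,X_{\le n}V_{>m}).
\]
Apply Lemma~\ref{lem:scales} to the pair $(\rho_m,\rho''_m)$. Since $\eta_d\le1$ and $\delta\ge0$, we obtain
\[
\E\Big[\frac{\ln2}d\,\kappa(\rho_m)-\delta(\rho_m,\rho'_m)\Big]\le\frac{\ln2}d+\eta_d\,I(V_m;C\,|\,X_{\le n}V_{>m}).
\]
The mutual informations sum to $I(V_{\le n};C|X_{\le n})\le I(Y;C)$. All the measurements have rank one, so the state of $RA'^k$ given $Y$ is pure. Hence $I(R\rangle C|Y)=\E\,I_c(\xi_Y,\mc M^{\ot k})$, where $\xi_Y$ is the conditional state of $A'^k$. Proposition~\ref{prop:chain} with $(u_0,u_1)=(0,\ln2)$ completes the proof.
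\end{proof}

\begin{corollary}
Fix $d'\ge2$ and $\lambda\in[0,1]$. For all large $d$,
\[
\mc Q(\mc N_d\ot\mc E_{\lambda,d'})>\mc Q(\mc N_d)+\mc Q(\mc E_{\lambda,d'})\quad\Longleftrightarrow\quad\tfrac12\le\lambda<1.
\]
For $\lambda<1/2$, the required size of $d$ does not depend on $d'$.
\end{corollary}
\begin{proof}
Corollary~\ref{cor:erasure} covers $1/2\le\lambda<1$, and Theorem~\ref{thm:exact}(a) covers $\lambda=1$. For $\lambda<1/2$ we need the classical--quantum trade-off of the erasure channel. This is known~\cite{HsW}, and we include a short argument.

For a state $\xi$ of the $k$ inputs, let $s_\xi(p)$ be the mean entropy of a random subset that contains each input independently with probability $p$. Then $s_\xi(0)=0$, and $s_\xi$ is concave by strong subadditivity. With $\vartheta=(1-2\lambda)/(1-\lambda)>0$, it follows that
\[
I_c(\xi,\mc E_{\lambda,d'}^{\ot k})=s_\xi(1-\lambda)-s_\xi(\lambda)\le\vartheta\,s_\xi(1-\lambda).
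\]
Also $I(Y;C)=s_{\E\xi_Y}(1-\lambda)-\E s_{\xi_Y}(1-\lambda)$. Once $\eta_d\le\vartheta$, the bracket in Theorem~\ref{thm:positive} is at most
\[
\vartheta\,s_{\E\xi_Y}(1-\lambda)\le(1-2\lambda)\,k\ln d'=k\,\mc Q(\mc E_{\lambda,d'}).
\]
Taking $k=n$ and using~\eqref{eq:easy} shows that the gain is zero.
\end{proof}

\section{Conclusion and Outlook}
For a zero-capacity assisting channel and $q$ bounded away from $0$ and $1$, one R\'enyi order governs the amplification of $\mc N_{q,d}$ at large $d$. Below two, it fixes the exponent of the gain. At two and above, the gain is $O(1/d)$. Above two, the gain for $\mc N_d$ vanishes for large $d$. The same method gives the capacity of $\mc N_d$ for $d\ge4$ and the exact set of erasure channels that amplify it at large $d$.

\emph{Limitations and open questions}:
\begin{itemize}
\item When $\alpha_*=2$, or when $\alpha_*>2$ and $q\ne(d+1)/2d$, we bound the gain by $O(1/d)$ but do not decide whether it is zero.
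\item The constant in Lemma~\ref{lem:exact} is too small for $d=2,3$. Our proof does not determine $\mc Q(\mc N_2)$ or $\mc Q(\mc N_3)$.
\item The critical order involves all tensor powers of $\mc M$. We have not computed it for depolarizing channels, and we do not claim that the threshold $p=1-1/\sqrt{d'+1}$ is optimal.
\end{itemize}

\end{document}
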